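# A short proof of consistency for Euler approximations to the optimal design of a fixed beam

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kirjner-Neto and Polak showed that Euler's method, combined with a relaxation of the constraints, gives consistent approximations to a class of design problems for a fixed beam whose depth satisfies prescribed positive bounds and a prescribed slope bound. We give a short, self-contained proof. The exact beam and its discretizations are values of a single continuously differentiable map, at points whose distance is of the order of the mesh size. The proof requires only continuously differentiable cost and constraint functions, positive continuous constraint bounds, and an external load of bounded variation.

**Keywords**

Beam design, Euler's method, epiconvergence, optimality functions

## 1 INTRODUCTION

In the theory of Polak (1993), a discretization of an optimization problem is consistent if the discrete problems epiconverge and their optimality functions satisfy a limit inequality. The first property controls minimizers, and the second controls stationary points. Royset (2022) develops a related theory for finite-dimensional composite problems, in which convergence of function values and gradients is a hypothesis. In an application, most of the work lies in verifying that convergence.

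Kirjner-Neto and Polak, in the paper that we cite as [KP], established consistency for the design of a fixed Euler-Bernoulli beam (their Theorems 3.7 and 3.8 and Corollary 3.9). Their argument rests on a differentiability theorem for the exact states, another for the discrete states, a set of error estimates, and a separate limit theorem for the optimality functions. Most of these are stated in [KP] without proof, and the error estimates are referred to the memorandum Kirjner-Neto and Polak (1994). There is also a journal version, Kirjner-Neto and Polak (1996). Our comparisons are with [KP]; we have not examined the proofs in the two longer versions.

In this paper we prove the whole consistency theorem from two elementary lemmas. We treat the *integration operators themselves as variables*. The beam equations then define one explicit map, which is continuously differentiable by the chain rule. Acting on step functions, Euler's method changes the argument of this map by the order of the mesh size, in norm. Convergence of the states and of their design derivatives follows at once. We do not derive sensitivity equations, propagate errors through the recursions, or estimate the inverse of the discrete reaction matrix.

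Viewing a discrete scheme as a nearby operator on a common space is a classical idea; see Kantorovich and Akilov (1982) and, for quadrature methods, Krasnosel'skii et al. (1972). The descent argument in Theorem 3.5 is standard (see Polak (1987)), and the use of the relaxation in Theorem 3.6 is that of [KP]. Our contribution is the reduction of the analysis to Lemmas 3.2 and 3.3. No result from these sources is assumed.

## 2 CONSISTENT APPROXIMATIONS

We recall the definitions of Polak (1993), in the form in which [KP] applies them. Let $Z\subset S$ and $Z_N\subset S_N\subset S$ be subsets of a normed space, and consider

$$\mathbf P\quad \min_{h\in Z}f(h),\qquad\qquad \mathbf P_N\quad \min_{h\in Z_N}f_N(h). \tag{2.1}$$

Throughout, a hypothesis "$h_N\to h$" allows $N$ to run through any infinite set of indices. The conclusion then refers to the same set.

**Definition 2.1.** The $\mathbf P_N$ *epiconverge* to $\mathbf P$ if (a) each $h\in Z$ is the limit of points $h_N\in Z_N$, defined for all large $N$, with $\limsup f_N(h_N)\le f(h)$; and (b) $h_N\in Z_N$ and $h_N\to h$ imply $h\in Z$ and $\liminf f_N(h_N)\ge f(h)$. $\square$

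**Definition 2.2.** An *optimality function* for $\mathbf P$ is an upper semicontinuous function $\theta:S\to(-\infty,0]$ that vanishes at every local minimizer of $\mathbf P$. Optimality functions $\theta_N$ for $\mathbf P_N$ are defined likewise on $S_N$. $\square$

**Definition 2.3.** Given such functions, the pairs $(\mathbf P_N,\theta_N)$ are *consistent approximations* to $(\mathbf P,\theta)$ if the $\mathbf P_N$ epiconverge to $\mathbf P$, and $\limsup\theta_N(h_N)\le\theta(h)$ whenever $h_N\in S_N$ and $h_N\to h$. $\square$

## 3 CONSISTENT APPROXIMATIONS FOR THE FIXED BEAM

**Beam model.** Fix a length $L>0$ and constants $0<\alpha<\beta$ and $\gamma\ge0$. The admissible depths form the convex set

$$H_{ad}\triangleq\{h\in C[0,L]\mid \alpha\le h\le\beta,\ h\text{ is }\gamma\text{-Lipschitz}\}. \tag{3.1}$$

We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the $L_2$ norm, which is the one used in [KP]. By the Arzelà-Ascoli theorem, $H_{ad}$ is compact for $\|\cdot\|$. Hence it is compact, and so closed, for the weaker norm $\|\cdot\|_2$, and the two norms induce the same topology on it. Limits and local minimizers in $H_{ad}$ may therefore be taken in either norm.

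The load is $l=m-Kh$, where $m$ is a given function and $K\ge0$. Let $\kappa\triangleq12/(Eb)$, where $E>0$ is the elastic modulus and $b>0$ the width, and let $e(x)\triangleq(x,1)^T$. The cantilever moment $M_c$, reaction vector $g\in\mathbb R^2$, bending moment $M$, shear force $V$ and deflection $y$ are determined by $h$ through

$$v'=-l,\quad M_c'=-v,\quad v(L)=M_c(L)=0, \tag{3.2a}$$

$$\Big(\int_0^L h^{-3}ee^T\Big)g=-\int_0^L h^{-3}M_c\,e,\qquad M=M_c+g^Te,\qquad V=v-g_1, \tag{3.2b}$$

$$s'=\kappa h^{-3}M,\quad y'=s,\quad s(0)=y(0)=0. \tag{3.2c}$$

The differential equations are understood in integrated form.

**Problem formulation.** For $j=0,\dots,q$, let

$$\phi^j(h,x)\triangleq\tilde\phi^j\big(h(x),M(x),V(x),y(x),x\big). \tag{3.3}$$

The design problem is

$$\mathbf P\quad\min_{h\in H_{ad}}\Big\{f(h)\triangleq\int_0^L\phi^0(h,x)\,dx\ \Big|\ \phi^j(h,x)\le r^j(x),\ \ 1\le j\le q,\ x\in[0,L]\Big\}. \tag{3.4}$$

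**Assumption 3.1.** (a) The function $m$ has bounded variation. (b) The $\tilde\phi^j$ are $C^1$ on $[\alpha,\beta]\times\mathbb R^3\times[0,L]$. (c) The $r^j$ are continuous, and $r^j\ge\hat r>0$ on $[0,L]$. $\square$

This assumption is in force from now on. It is implied by the hypotheses of [KP], where $m$ is piecewise Lipschitz with finitely many jumps, and $\tilde\phi^j$ and $r^j$ have Lipschitz derivatives. We may suppose that $\tilde\phi^j\in C^1(\mathbb R^5)$: extend it in the first and last variables by repeated odd reflection, $G(a+t)=2G(a)-G(a-t)$, at the endpoints $a$.

**Discretization.** For $N\ge2$, let $\Delta_N\triangleq L/N$, and let $G_N$ be the set of nodes $x_k\triangleq k\Delta_N$, $0\le k\le N$. Let $H_{ad,N}$ consist of the members of $H_{ad}$ that are affine between consecutive nodes. This set is compact and convex. The piecewise affine interpolant $\pi_Nh$ of $h\in H_{ad}$ inherits the bounds on the values and slopes of $h$, and each of its values is an average of values of $h$ at distance at most $\Delta_N$. Thus

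$$\pi_Nh\in H_{ad,N},\qquad\|\pi_Nh-h\|\le\gamma\Delta_N. \tag{3.5}$$

Euler's method and the rectangle rule replace (3.2a-c) by the following equations for functions on $G_N$:

$$v(x_{k-1})=v(x_k)+\Delta_Nl(x_k),\qquad M_c(x_{k-1})=M_c(x_k)+\Delta_Nv(x_k), \tag{3.6a}$$

$$\Big(\Delta_N\sum_{k<N}(h^{-3}ee^T)(x_k)\Big)g=-\Delta_N\sum_{k<N}(h^{-3}M_c\,e)(x_k),\qquad M=M_c+g^Te,\qquad V=v-g_1, \tag{3.6b}$$

$$s(x_{k+1})=s(x_k)+\Delta_N\kappa(h^{-3}M)(x_k),\qquad y(x_{k+1})=y(x_k)+\Delta_Ns(x_k), \tag{3.6c}$$

with the same end conditions. The matrices in (3.2b) and (3.6b) are positive definite, because for $a\ne0$ the function $a^Te(x)$ has at most one zero. We define $\phi^j_N(h,x)$, $x\in G_N$, by inserting the discrete states in (3.3), and we set $f_N(h)\triangleq\Delta_N\sum_{k<N}\phi^0_N(h,x_k)$.

**Approximating problems.** We treat the exact problem as the case $N=\infty$, with $\Delta_\infty=0$, $G_\infty=[0,L]$, $H_{ad,\infty}=H_{ad}$, $\phi^j_\infty=\phi^j$ and $f_\infty=f$. For $2\le N\le\infty$, let

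$$c_N^j(h,x)\triangleq\phi_N^j(h,x)-(1+\Delta_N^{1/2})r^j(x),\qquad\psi_N(h)\triangleq\sup_{j,x}c_N^j(h,x), \tag{3.7a}$$

$$\mathbf P_N\quad\min_{h\in Z_N}f_N(h),\qquad Z_N\triangleq\{h\in H_{ad,N}\mid\psi_N(h)\le0\}. \tag{3.7b}$$

Here and below, $\sup_{j,x}$ is taken over $1\le j\le q$ and $x\in G_N$. The optimality functions of [KP] are

$$\theta_N(h)\triangleq\min_{h'\in H_{ad,N}}F_N(h,h'), \tag{3.8a}$$

where, with $d=h'-h$,

$$F_N(h,h')\triangleq\max\Big\{Df_N(h;d),\ \sup_{j,x}\big[c_N^j(h,x)+D\phi_N^j(h,x;d)\big]\Big\}-\psi_N(h)_++\tfrac12\|d\|_2^2. \tag{3.8b}$$

The symbol $D$ denotes the derivative with respect to $h$ in the direction $d$, and $t_+\triangleq\max\{t,0\}$. Existence of the derivatives and of the minimum is proved below. Section 4 compares (3.8b) with the formula printed in [KP]. We write $\psi,Z,F,\theta$ when $N=\infty$.

**One map for all meshes.** Let $B$ be the Banach algebra of bounded Borel functions on $[0,L]$ with the supremum norm. Functions are not identified modulo null sets, so point evaluations are continuous on $B$. Let $\mathcal L(B)$ be the space of bounded linear operators on $B$, and give $X\triangleq B^3\times\mathcal L(B)^2$ the maximum of the component norms.

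For $z=(u,\xi,w,I,J)\in X$, put $e_\xi\triangleq(\xi,1)^T$ and compute successively

$$v=w-KJu,\qquad M_c=Jv,\qquad A=\int_0^Lu^{-3}e_\xi e_\xi^T,\qquad g=-A^{-1}\int_0^Lu^{-3}M_c\,e_\xi, \tag{3.9a}$$

$$M=M_c+g^Te_\xi,\qquad V=v-g_1,\qquad s=\kappa I(u^{-3}M),\qquad y=Is, \tag{3.9b}$$

$$\Phi^j(z)\triangleq\tilde\phi^j(u,M,V,y,\xi)\in B. \tag{3.9c}$$

These formulas make sense on the open set $U\subset X$ on which $\inf u>0$ and $\det A\ne0$.

**Lemma 3.2.** Each $\Phi^j:U\to B$ is continuously Fréchet differentiable.

**Proof.** Formulas (3.9a,b) are composed of bounded affine maps, bounded bilinear maps (products, and the evaluation $(J,a)\mapsto Ja$), and inversion in the Banach algebras $B$ and $\mathbb R^{2\times2}$. All of these are $C^1$.

The last step is the map $a\mapsto G(a)$ from $B^5$ to $B$, with $G=\tilde\phi^j$. Use the Euclidean norm on $\mathbb R^5$, and let $\omega$ be the modulus of continuity of $\nabla G$ on the closed ball of radius $\|a\|+1$. For $\|d\|\le1$,

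$$\|G(a+d)-G(a)-\nabla G(a)^Td\|\le\omega(\|d\|)\|d\|,\qquad\|\nabla G(a+d)-\nabla G(a)\|\le\omega(\|d\|).$$

So this map is also $C^1$, and the chain rule applies. $\square$

For $2\le N\le\infty$, let $\rho_N(x)$ be the largest point of $G_N$ not exceeding $x$. In particular, $\rho_\infty(x)=x$. Define $I_N,J_N\in\mathcal L(B)$ and $z_N(h)\in X$ by

$$(I_Na)(x)\triangleq\int_0^{\rho_N(x)}a,\qquad(J_Na)(x)\triangleq\int_{\rho_N(x)}^La\ +\ \Delta_N\big(a(L)-a(x)\big), \tag{3.10a}$$

$$z_N(h)\triangleq\big(h\circ\rho_N,\ \rho_N,\ J_N(m\circ\rho_N),\ I_N,\ J_N\big). \tag{3.10b}$$

**Lemma 3.3.** There is a constant $C$ such that, for all $h\in H_{ad}$ and $2\le N\le\infty$, we have $z_N(h)\in U$ and

$$\phi_N^j(h,\rho_N(\cdot))=\Phi^j(z_N(h)),\qquad f_N(h)=\int_0^L\Phi^0(z_N(h)), \tag{3.11a}$$

$$\|z_N(h)-z_\infty(h)\|\le C\Delta_N. \tag{3.11b}$$

**Proof.** For $N=\infty$, (3.9a,b) is the integrated form of (3.2a-c). Let $N$ be finite, and call $a\in B$ a step function if $a=a\circ\rho_N$. If $a$ is a step function, so are $I_Na$ and $J_Na$, and

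$$(I_Na)(x_k)=\Delta_N\sum_{i<k}a(x_i),\qquad(J_Na)(x_k)=\Delta_N\sum_{i>k}a(x_i),\qquad\int_0^La=\Delta_N\sum_{i<N}a(x_i).$$

Thus, at $z=z_N(h)$, every function in (3.9a-c) is a step function, and at the nodes (3.9a,b) is the summed form of (3.6a-c). In both cases $A$ is one of the positive definite matrices above, so $z_N(h)\in U$. This proves (3.11a).

Since $|\rho_N(x)-x|\le\Delta_N$, four components of (3.10b) satisfy

$$\|h\circ\rho_N-h\|\le\gamma\Delta_N,\quad\|\rho_N-\rho_\infty\|\le\Delta_N,\quad\|I_N-I_\infty\|\le\Delta_N,\quad\|J_N-J_\infty\|\le3\Delta_N.$$

On each mesh interval, $|m\circ\rho_N-m|$ is at most the variation of $m$ over that interval. Hence the remaining component satisfies

$$\|J_N(m\circ\rho_N)-J_\infty m\|\le3\Delta_N\|m\|+\int_0^L|m\circ\rho_N-m|\le(3\|m\|+\operatorname{Var}m)\Delta_N.\qquad\square$$

**Consistency of approximations.** The map $h\mapsto z_N(h)$ is continuous and affine. By Lemma 3.2 and (3.11a), the derivatives in (3.8b) therefore exist, uniformly in $x$, and

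$$D\phi_N^j(h,\rho_N(\cdot);d)=\partial_u\Phi^j(z_N(h))[d\circ\rho_N],\qquad Df_N(h;d)=\int_0^L\partial_u\Phi^0(z_N(h))[d\circ\rho_N]. \tag{3.12}$$

**Corollary 3.4.** (a) For each $2\le N\le\infty$, the functions $f_N$, $\psi_N$ and $F_N$ are continuous. In particular, the minimum in (3.8a) is attained. (b) If $h_N\to h$ and $h_N'\to h'$ in $H_{ad}$, then

$$f_N(h_N)\to f(h),\qquad\psi_N(h_N)\to\psi(h),\qquad F_N(h_N,h_N')\to F(h,h'). \tag{3.13}$$

**Proof.** Since $\rho_N$ maps $[0,L]$ onto $G_N$, (3.11a) and (3.12) express $f_N(h)$, $\psi_N(h)$ and $F_N(h,h')$ as functions, *not depending on $N$*, of

$$z_N(h),\qquad(h'-h)\circ\rho_N,\qquad\big((1+\Delta_N^{1/2})\,r^j\circ\rho_N\big)_{j=1}^q,\qquad\|h'-h\|_2.$$

These functions are continuous, because $\Phi^j$ and $\partial_u\Phi^j$ are continuous on $U$, and the integral and the supremum are continuous on $B$. This gives (a). Under the hypothesis of (b), the four arguments converge in norm to their values at $(h,h')$ with $N=\infty$, by (3.11b) and the uniform continuity of the $r^j$. $\square$

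**Theorem 3.5.** For each $2\le N\le\infty$, $\theta_N$ is an optimality function for $\mathbf P_N$ on $H_{ad,N}$.

**Proof.** As an infimum of continuous functions, $\theta_N$ is upper semicontinuous. Also, $\theta_N(h)\le F_N(h,h)=0$.

Suppose that $h\in Z_N$ and $F_N(h,h')=-\delta<0$ for some $h'\in H_{ad,N}$. Put $d=h'-h$. Then $h+td\in H_{ad,N}$ for $0\le t\le1$, and, as $t\downarrow0$,

$$f_N(h+td)\le f_N(h)-t\delta+o(t),$$

$$c_N^j(h+td,x)=(1-t)c_N^j(h,x)+t\big[c_N^j(h,x)+D\phi_N^j(h,x;d)\big]+o(t)\le-t\delta+o(t),$$

uniformly in $j$ and $x$. For small $t>0$, the point $h+td$ is thus feasible and has lower cost than $h$. So $h$ is not a local minimizer. $\square$

**Theorem 3.6. (Epiconvergence)** (a) If $h\in Z$, then $\pi_Nh\in Z_N$ for all large $N$, $\pi_Nh\to h$, and $f_N(\pi_Nh)\to f(h)$. (b) If $h_N\in Z_N$ and $h_N\to h$, then $h\in Z$ and $f_N(h_N)\to f(h)$.

**Proof.** Since $H_{ad}$ is closed, (3.5) and (3.13) give everything except the feasibility of $\pi_Nh$. Now $z_N(\pi_Nh)=z_N(h)$, and $\Phi^j$ is differentiable at $z_\infty(h)$. By (3.11b), there is a constant $C_h$ such that

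$$\|\Phi^j(z_N(\pi_Nh))-\Phi^j(z_\infty(h))\|\le C_h\Delta_N$$

for all $j$ and all large $N$. Evaluating at $x\in G_N$ and using (3.11a), we obtain

$$c_N^j(\pi_Nh,x)\le\phi^j(h,x)-r^j(x)+C_h\Delta_N-\hat r\Delta_N^{1/2}\le C_h\Delta_N-\hat r\Delta_N^{1/2}.$$

The right-hand side is negative for large $N$. $\square$

**Theorem 3.7.** If $h_N\in H_{ad,N}$ and $h_N\to h$, then $h\in H_{ad}$ and $\theta_N(h_N)\to\theta(h)$.

**Proof.** The set $H_{ad}$ is closed, so it contains $h$. For each $h'\in H_{ad}$, (3.5) and (3.13) give

$$\theta_N(h_N)\le F_N(h_N,\pi_Nh')\to F(h,h').$$

Hence $\limsup\theta_N(h_N)\le\theta(h)$, which is all that consistency requires.

For the reverse inequality, let $h_N'$ attain the minimum defining $\theta_N(h_N)$. By compactness, there is a subsequence along which $\theta_N(h_N)$ tends to its lower limit and $h_N'$ tends to some $h'\in H_{ad}$. By (3.13), that lower limit equals $F(h,h')\ge\theta(h)$. $\square$

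Theorems 3.5-3.7 together give the main result of [KP].

**Corollary 3.8.** Under Assumption 3.1, the pairs $(\mathbf P_N,\theta_N)$, $2\le N<\infty$, are consistent approximations to $(\mathbf P,\theta)$, both in the $L_2$ norm and in the supremum norm. $\square$

## 4 COMPARISON WITH THE ORIGINAL FORMULATION

**Optimality functions.** Formula (3.7b) of [KP] omits the term $-r^j(x)$. We have restored it, since otherwise the data $\tilde\phi^j\equiv\frac12$, $r^j\equiv1$ would give $\theta\ge\frac12$. That formula also places the quadratic term inside the second entry of the maximum. Our proofs hold word for word with either placement. The discrete functions in [KP] are interpolated affinely between the nodes, which does not change their maxima.

**Derivatives.** In [KP], derivatives are taken relative to $H_{ad}$ in the $L_2$ norm. Restricting that definition to the segment from $h$ to $h'$ shows that the value of such a derivative at $h'-h$ is the directional derivative in (3.8b). The optimality functions are therefore the same.

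**The scheme.** We start at $N=2$ because the matrix in (3.6b) is singular for $N=1$. The recursions are not written out in [KP]. We have used explicit Euler steps from the end at which the data are given, and left rectangles as in the cost (3.9b) of [KP].

The opposite endpoint conventions are covered by the same proof. For the Euler steps, delete the last term of $J_N$ in (3.10a), or add $\Delta_N(a(x)-a(0))$ to $(I_Na)(x)$. For right rectangles in (3.6b), make the functional $\int_0^L$ in (3.9a) a further component of $z$, and give it the value $a\mapsto\int_0^La+\Delta_N(a(L)-a(0))$ in $z_N(h)$. Each change has norm at most $2\Delta_N$ and reproduces the required sum on step functions, so Lemmas 3.2 and 3.3 remain valid.

## 5 REFERENCES

- Kantorovich, L. V. and Akilov, G. P. (1982) *Functional analysis*, 2nd edition, Pergamon.
- [KP] Kirjner-Neto, C. and Polak, E. On the use of consistent approximations for the optimal design of beams, short version (the source of the theorem and equation numbers quoted here).
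- Kirjner-Neto, C. and Polak, E. (1994) On the use of consistent approximations for the optimal design of beams, *Memorandum UCB/ERL M94/22*, University of California, Berkeley.
- Kirjner-Neto, C. and Polak, E. (1996) On the use of consistent approximations for the optimal design of beams, *SIAM Journal on Control and Optimization*, **34**, 1891-1913.
- Krasnosel'skii, M. A., Vainikko, G. M., Zabreiko, P. P., Rutitskii, Ya. B. and Stetsenko, V. Ya. (1972) *Approximate solution of operator equations*, Wolters-Noordhoff.
- Polak, E. (1987) On the mathematical foundations of nondifferentiable optimization in engineering design, *SIAM Review*, **29**, 21-91.
- Polak, E. (1993) On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems, *Mathematical Programming*, **62**, 385-414.
- Royset, J. O. (2022) Consistent approximations in composite optimization, arXiv:2201.05250.
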